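\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{prop}{Prop}
\newtheorem{lemma}[prop]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\title{Sharp Error Bounds for Group Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finite-sample error of Group Policy Gradient (GPG), a critic-free estimator whose baseline is the mean return of the trajectories that visit a bin of states. Chen et al.\ proved that GPG converges in probability when the binning is fixed and each group is used for one update. For every group size, horizon and law of the bin sequence, we give its worst-case error up to absolute constants. At a fixed horizon, if $N$ trajectories occupy $D$ bins on average, GPG is uniformly consistent exactly when $D=o(N)$, and matches the oracle baseline exactly when $D=o(\sqrt N)$. A leave-one-out variant attains the minimax rate for every binning and matches the oracle exactly when $D=o(N)$. We also give matching bounds for the clipped gradient used in later updates, and prove almost sure convergence under sharp moment exponents.
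\end{abstract}

\section{Introduction}

Policy gradient methods~\citep{williams} rely on a baseline to keep their variance under control. Proximal Policy Optimization (PPO)~\citep{ppo} learns this baseline with a critic, whereas Group Relative Policy Optimization (GRPO)~\citep{grpo} takes the mean reward of a group of trajectories. Group Policy Gradient (GPG), due to Chen, Zhang, Zhong and Antonova~\citep{gpg}, carries the second idea to general Markov Decision Processes (MDPs) by averaging returns within bins of states.

The guarantee for GPG~\citep[Prop~2]{gpg} is qualitative. With bounded rewards and scores, a fixed binning and one update per group, the gradient estimate converges in probability as the group grows. It does not say how large a group is needed or how fine the bins may be. A finite-sample theory exists for GRPO~\citep{zhou}, where the estimator is a U-statistic of order two. GPG lacks that structure: its baselines have random denominators, and a trajectory can enter many bins and return to each of them.

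We show that the error is governed by the expected weight of a trajectory in its own baseline. We prove the following.
\begin{itemize}
\item The worst-case root mean squared error of unmodified GPG is of order $BC(\sqrt{T/N}+\Gamma)$. Here $B$ and $C$ are the reward and score scales, $T$ is the horizon, and $\Gamma$ is the expected Euclidean norm of these weights along a trajectory. The bounds match for \emph{each} law of the bin sequence, with no dependence on the parameter dimension or on the smallest visit probability (Prop~\ref{p:main}).
\item Removing a trajectory from its own baseline eliminates $\Gamma$. We find the sharp order of the remaining distance to the oracle. In the worst case over $K$ bins, no estimator improves on that order (Prop~\ref{p:loo}).
\item We find the sharp order of the error when clipping is active, and bound the error of an entire inner loop of minibatch updates (Prop~\ref{p:clip}).
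\item GPG converges almost surely with unbounded rewards, scores and horizons, under moment exponents that cannot be lowered (Prop~\ref{p:as}).
\end{itemize}

\section{Background}

\subsection{Notations and Conventions}

A trajectory $\tau=(s_t,a_t,r_t)_{t=1}^T$ is sampled under a policy $\pi_{\theta_0}$. State and action spaces are arbitrary, rewards may be random, and there is no discounting. Put $R_t=\sum_{u\ge t}r_u$ and $R=R_1$. Let $\F_t$ be the history just before $a_t$ is drawn. A sequence $(c_t)$ is \emph{predictable} if each $c_t$ is $\F_t$-measurable.

As usual, the score $\psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t)|_{\theta_0}$ satisfies $\E[\psi_t|\F_t]=0$, and the policy gradient is $g=\E\sum_tR_t\psi_t$. Except in Prop~\ref{p:as}, the horizon $T$ is fixed and we assume
\begin{equation}\label{eq:A}
\sum_t|r_t|\le B,\qquad \E[\|\psi_t\|^2\,|\,\F_t]\le C^2 .
\end{equation}
The hypotheses of~\citep{gpg} imply \eqref{eq:A} with $B=Tr_{\max}$. Unlike those hypotheses, \eqref{eq:A} admits Gaussian scores. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_k=(\E\|X\|^k)^{1/k}$.

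\subsection{Theory of Group Baselines}

Leave-one-out baselines were used by Kool et al.~\citep{kool}. With a single bin, they differ from the group mean only by a factor $(N-1)/N$ in the gradient; see~\citep{han}. For this case, Zhou et al.~\citep{zhou} bound the mean squared error and prove asymptotic equivalence to an oracle that knows the baseline. We adopt their notion of an oracle property.

GiGPO~\citep{gigpo} and GAGPO~\citep{gagpo} group steps by state. Wang et al.~\citep{adastep} observe that within one such group, self-inclusion shrinks the advantage by the reciprocal of the group size. To our knowledge, matching bounds on the error of the full gradient were not known for general binnings. The reuse of a batch in PPO is analyzed in~\citep{doering,su}; our concern is the error that a group baseline adds to such updates.

\subsection{Other Stratified and Efficient Estimators}

The closest statistical result is by Zeng et al.~\citep{zeng}. They show that the plug-in treatment effect estimator with $d$ strata and $n$ samples has mean squared error $O(1/n+d^2/n^2)$, and that $d=o(n)$ is necessary for its uniform consistency. Our rate for $T=1$ is analogous. In their model each sample lies in exactly one stratum, so there is neither overlap between strata nor a horizon.

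Estimators that fit value functions and their gradients can reach the Cram\'er--Rao bound under further assumptions~\citep{kallus,ni}. We make no such efficiency claim. Our lower bounds are worst-case over problems with a given bin law.

\section{Sharp Bounds for Group Policy Gradient}

\subsection{The Estimators}

A binning gives step $t$ a predictable label $x_t$ in a countable set. This covers the choice $x_t=f(s_t,t)$ of~\citep{gpg} and also bins that depend on the history. Let $p_x$ be the probability that a trajectory visits $x$, and discard bins with $p_x=0$. Define
\[
Y_x=\text{the return from the first visit to }x,\qquad
S_x=\sum_{t:\,x_t=x}\psi_t,\qquad
\beta_x=\E[Y_x\,|\,x\text{ is visited}],
\]
with $Y_x=0$ if $x$ is not visited.

Take independent trajectories $\tau_1,\dots,\tau_N$, and mark their quantities with superscripts. Let $N_x$ count those that visit $x$. We compare three estimators of the form
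\[
\frac1N\sum_{n=1}^N\sum_{t=1}^T\big(R_t^n-b^n_{x_t^n}\big)\psi_t^n .
\]
\begin{itemize}
\item \textbf{GPG}, $\hat g$: the baseline $b_x^n=\hat\beta_x$ is the mean of $Y_x$ over all visitors of $x$. This is the estimator in~\citep[Prop~2]{gpg}.
\item \textbf{Leave-one-out GPG}, $\tilde g$: the baseline is the mean over visitors other than $\tau_n$, or $0$ if there are none. It uses the same bin sums and counts as GPG.
\item \textbf{Oracle}, $g^\circ$: the baseline is the unknown $\beta_x$.
\end{itemize}

If $\tau_n$ visits $x$, the number of other visitors is $M_x\sim\mathrm{Bin}(N-1,p_x)$. The expected weight of $\tau_n$ in its own baseline is therefore
\begin{equation}\label{eq:w}
w_x=\E\frac1{1+M_x}=\frac{1-(1-p_x)^N}{Np_x}\in\Big[\frac1N,1\Big].
\end{equation}
Our rates are three functionals of these weights:
\[
\Gamma=\E\Big(\sum_tw_{x_t}^2\Big)^{1/2},\qquad
\Omega=\E\sum_tw_{x_t},\qquad
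\Xi=\E\sum_t\sqrt{w_{x_t}} .
\]
They depend only on $N$ and the \emph{bin law} $\mu$, the distribution of $(x_1,\dots,x_T)$. Let $\M(\mu)$ be the class of problems, each consisting of an MDP, a policy and a binning, that satisfy \eqref{eq:A} and have bin law $\mu$.

\subsection{Theoretical Guarantees for One Update}

The upper bounds below are proved in Appendix~\ref{app:proofs}. The environments that give the lower bounds are analyzed in Appendix~\ref{app:env}.

\begin{prop}\label{p:main}
Let $N,T\ge1$ and let $\mu$ be any bin law.

\textbf{(i)} Every problem in $\M(\mu)$ satisfies
\[
\E\hat g=\E\sum_t(1-w_{x_t})R_t\psi_t,\qquad
\|\hat g-g^\circ\|_2\le7BC\,\Gamma,\qquad
\|g^\circ-g\|_2\le3BC\sqrt{T/N}.
\]

\textbf{(ii)} Some problem in $\M(\mu)$ has $\|\hat g-g^\circ\|_2\ge\|\E\hat g-g\|\ge BC\,\Gamma/\sqrt3$. Moreover,
\begin{equation}\label{eq:main}
\frac16\,BC\Big(\sqrt{\frac TN}+\Gamma\Big)\ \le\ \sup_{\M(\mu)}\|\hat g-g\|_2\ \le\ 7\,BC\Big(\sqrt{\frac TN}+\Gamma\Big).
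\end{equation}

\textbf{(iii)} If also $\|\psi_t\|\le C$, then for every integer $k\ge2$,
\[
\Prob\Big(\|\hat g-g\|>17k\,BC\big(\sqrt{T/N}+\Gamma\big)\Big)\le e^{-k}.
\]
\end{prop}

\paragraph{Proof Sketch:} Order the trajectories, and call the first one to visit a bin its \emph{leader}. A bin mean is the leader's return averaged over all orderings. This holds for all bins at once, however they overlap, so convexity removes the random denominators from the self-inclusion term. What remains is a martingale plus a drift. The drift is linear in the times at which bins are discovered, and an $L^1$ square-function inequality bounds it by $\Gamma$ without any independence between these times. Terms that pair two different trajectories are handled by an Efron--Stein argument. For the lower bound, the reward is a majority vote of the actions with weights $w_{x_t}$.

\medskip
By (i), GPG shrinks different bins by different factors, which a change of learning rate cannot undo in general. Leaving one trajectory out removes the shrinkage, but the summands stay dependent. The next result bounds the cost of this dependence for every binning.

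\begin{prop}\label{p:loo}
Let $N,T\ge1$ and let $\mu$ be any bin law.

\textbf{(i)} The estimator $\tilde g$ is unbiased on $\M(\mu)$, and
\[
\frac{B^2C^2\,\Omega}{4N}\le\sup_{\M(\mu)}\|\tilde g-g^\circ\|_2^2\le\frac{5B^2C^2\,\Omega}{N}.
\]

\textbf{(ii)} We have $\|\tilde g-g\|_2\le6BC\sqrt{T/N}$ on $\M(\mu)$. Any estimator $\check g$ computed from the group, the policy and $\mu$ has $\sup_{\M(\mu)}\|\check g-g\|_2\ge\frac14BC\sqrt{T/N}$.

\textbf{(iii)} If $x_1=\dots=x_T$ under $\mu$, any such estimator also has $\sup_{\M(\mu)}\|\check g-g^\circ\|_2^2\ge B^2C^2\,\Omega/(18N)$.
\end{prop}

The lower bounds in (ii) and (iii) allow biased estimators and critics trained on the group. Section~\ref{sec:binnings} shows that the laws in (iii) include a worst case, up to a constant, among all laws with $K$ bins.

\subsection{Theoretical Guarantees for Several Updates}

After the first update, the ratio $\lambda_t(\theta)=\pi_\theta(a_t|s_t)/\pi_{\theta_0}(a_t|s_t)$ may be clipped. Fix $\epsilon\in(0,1)$. The PPO term $\min\{A\lambda,A\,\mathrm{clip}(\lambda,1-\epsilon,1+\epsilon)\}$ is concave in $\lambda$, with supergradient
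\[
\phi(A,\lambda)=A_+\mathbf 1\{\lambda\le1+\epsilon\}-A_-\mathbf 1\{\lambda\ge1-\epsilon\},\qquad A_\pm=\max\{\pm A,0\}.
\]
With $\hat A_t^n=R_t^n-\hat\beta_{x_t^n}$, the GPG update direction and its population version are
\[
\hat h(\theta)=\frac1N\sum_{n,t}\phi\big(\hat A_t^n,\lambda_t^n(\theta)\big)\nabla\lambda_t^n(\theta),\qquad
h(\theta)=\E\sum_t\phi\big(R_t-\beta_{x_t},\lambda_t(\theta)\big)\nabla\lambda_t(\theta).
\]
Let $\Theta\ni\theta_0$ be closed and convex, with projection $\Pi$. Starting from $\bar\theta_0=\theta_0$, define
\[
\theta_{j+1}=\Pi\big(\theta_j+\alpha\hat h_j(\theta_j)\big),\qquad
\bar\theta_{j+1}=\Pi\big(\bar\theta_j+\alpha h(\bar\theta_j)\big).
\]
Here $\hat h_j$ averages over a uniform minibatch of the $N$ trajectories, drawn afresh at each step. The advantages are computed once from the whole group.

\begin{prop}\label{p:clip}
Suppose that $\|\nabla\lambda_t\|\le\Lambda$ on $\Theta$.

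\textbf{(i)} For each $\theta\in\Theta$, $\E\|\hat h(\theta)-h(\theta)\|\le4B\Lambda\,\Xi$. For every $N$ and $\mu$, there are such a problem with bin law $\mu$ and a parameter $\theta$ for which $\|\E\hat h(\theta)-h(\theta)\|\ge B\Lambda\,\Xi/28$.

\textbf{(ii)} If also $\nabla\lambda_t$ is $\Lambda'$-Lipschitz on $\Theta$, then for every $J\ge1$,
\[
\E\|\theta_J-\bar\theta_J\|\le4B\Lambda\,\alpha J\,e^{4B\Lambda'T\alpha J}\Big(2\,\Xi+\frac T{\sqrt J}\Big).
\]
\end{prop}

\paragraph{Remark:} The bound in (ii) vanishes when $\Xi\to0$ and $J\to\infty$ with $\alpha J$ fixed. It needs no condition on the mass near the clipping boundary, but we do not claim that it is sharp. Unlike $g$, the limit $h(\theta)$ can depend on the binning.

\subsection{Almost Sure Convergence}

We now drop \eqref{eq:A}. The horizon may be random and finite, with $\{t\le T\}\in\F_t$.

\begin{prop}\label{p:as}
Fix a binning and exponents $q,q'\in(1,\infty)$. Suppose that
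\[
\E\sum_t(1+|R_t|)\|\psi_t\|<\infty,\qquad
\E\sum_x|Y_x|^q<\infty,\qquad
\E\sum_x\|S_x\|^{q'}<\infty .
\]

\textbf{(i)} If $1/q+1/q'=1$, then $\hat g\to g$ almost surely as $N\to\infty$.

\textbf{(ii)} If $1/q+1/q'>1$, there is such a problem for which $\hat g$ is not bounded in probability.
\end{prop}

Condition \eqref{eq:A} gives these hypotheses with $q=q'=2$, so (i) contains the consistency theorem of~\citep{gpg}.

\section{Choosing the Bins}

\subsection{Thresholds}

Let $D=\sum_x(1-(1-p_x)^N)=N\sum_xp_xw_x$ be the expected number of occupied bins. Let $\rho_x\in[p_x,Tp_x]$ be the expected number of steps a trajectory spends in $x$. Then
\begin{equation}\label{eq:D}
\frac DN\le\Omega\le\frac{TD}N,\qquad
\frac\Omega{\sqrt T}\le\Gamma\le\frac{\sqrt TD}N,\qquad
\Omega\le\Xi\le\sqrt{T\Omega}.
\end{equation}
The first pair follows from $\Omega=\sum_x\rho_xw_x$. The upper bound on $\Gamma$ follows from $(\sum_tw_{x_t}^2)^{1/2}\le\sqrt T\sum_{x\text{ visited}}w_x$. The rest follows from Cauchy--Schwarz and $w_x\le1$. For a fixed binning, $D/N\to0$ by dominated convergence. For binnings that vary with $N$, Props~\ref{p:main} and~\ref{p:loo} give the following.

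\paragraph{Corollary:} Fix $T,B,C$ and let $\mu_N$ be any sequence of bin laws. Uniformly over $\M(\mu_N)$,
\begin{align*}
\|\hat g-g\|_2\to0&\iff D=o(N),\\
\|\hat g-g\|_2=O(N^{-1/2})&\iff D=O(\sqrt N),\\
\sqrt N\,\|\hat g-g^\circ\|_2\to0&\iff D=o(\sqrt N),\\
\sqrt N\,\|\tilde g-g^\circ\|_2\to0&\iff D=o(N).
\end{align*}

\paragraph{Comparison with an Exact Critic:} Fix an MDP and a policy, and let $g^V$ be the estimator whose baseline is the true value $V_t(s_t)$. Bin by time and by nested partitions with $K_N$ cells that together generate the $\sigma$-field of the state space. Then $\beta_{x_t}=\E[V_t(s_t)|x_t]\to V_t(s_t)$ in $L^2$ by martingale convergence. Lemma~\ref{l:pred} below gives
\[
N\|g^\circ-g^V\|_2^2\le C^2\sum_t\E\big(\beta_{x_t}-V_t(s_t)\big)^2\to0 .
\]
Since $g^V$ is an i.i.d.\ average, $K_N=o(N)$ implies
\[
\sqrt N(\tilde g-g)\ \Rightarrow\ \mathcal N\Big(0,\ \mathrm{Cov}\sum_t(R_t-V_t(s_t))\psi_t\Big).
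\]
The same holds for $\hat g$ when $K_N=o(\sqrt N)$. No smoothness of $V_t$ is needed.

\subsection{Four Binning Functions}\label{sec:binnings}

The ablation in~\citep{gpg} compares four kinds of binning. The table gives the largest possible order of our functionals for each kind, up to absolute constants, when space is divided into $K\ge2$ cells.

\begin{center}
\begin{tabular}{lll}
\toprule
Binning & $\sup_\mu\Gamma/\sqrt T$ & $\sup_\mu\Omega/T$\\
\midrule
Universal & $1/N$ & $1/N$\\
Time & $1/N$ & $1/N$\\
Space & $\min\{1,K/N\}$ & $\min\{1,K/N\}$\\
Space and time & $\min\{1,\sqrt{K/N},K\sqrt T/N\}$ & $\min\{1,K/N\}$\\
\bottomrule
\end{tabular}
\end{center}

In the first two rows $p_x=1$, so $w_x=1/N$. In the third, the upper bounds follow from \eqref{eq:D}, $D\le K$ and $w_x\le1$. They are attained when a trajectory stays in one uniformly chosen cell. In that case $\Gamma/\sqrt T=\Omega/T=D/N$, and $D\ge(1-1/e)\min\{K,N\}$.

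In the last row no bin is revisited, so $\Omega=D/N\le T\min\{1,K/N\}$. Also $\Gamma\le\min\{\Omega,\sqrt\Omega\}$. To attain these bounds, draw cells independently over time, giving mass $1/N$ to each of $\min\{K-1,N\}$ rare cells. Rare bins have $w_x\ge1-1/e$. The number $X$ of rare steps is binomial with mean $m\ge\frac T2\min\{1,K/N\}$, and \eqref{eq:holder} below gives $\E\sqrt X\ge m/\sqrt{1+m}$.

For a grid of mesh $\delta$ on a cube in $\mathbb R^d$, at a fixed horizon, GPG therefore needs $N\gg\delta^{-2d}$ to match the oracle in the worst case. The leave-one-out variant needs $N\gg\delta^{-d}$.

\section{Conclusion}

We have replaced the consistency guarantee for GPG by finite-sample bounds that are tight for every bin law. The functional $\Gamma$ governs GPG, $\Omega$ governs its leave-one-out variant, and $\Xi$ governs clipped updates. At a fixed horizon, leaving one trajectory out raises the number of bins that can be used without loss against the oracle from $o(\sqrt N)$ to $o(N)$. Our analysis assumes that the binning is chosen before the group is sampled, and it does not cover standardized advantages.

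\appendix

\section{Proofs of the Upper Bounds}\label{app:proofs}

\subsection{Technical Lemmas}

The first two lemmas are known, and we include their short proofs. The last assertion of Lemma~\ref{l:pred} is a conditional square-function inequality; see~\citep{wang}. Lemma~\ref{l:es} is a relative of the Efron--Stein inequality~\citep{es} and a form of the divergence bound in discrete Malliavin calculus~\citep{dh}.

\begin{lemma}\label{l:pred}
If $(c_t)$ is bounded and predictable, then $\E\sum_tc_t\psi_t=0$ and $\E\|\sum_tc_t\psi_t\|^2\le C^2\E\sum_tc_t^2$. If also $c_t\ge1$, then $\E\|\sum_tc_t\psi_t\|\le\sqrt2\,C\,\E(\sum_tc_t^2)^{1/2}$.
\end{lemma}
\begin{proof}
The terms $c_t\psi_t$ are martingale differences, which gives the first two claims. Put $H_t=\sum_{u\le t}c_u\psi_u$ and $\sigma_t=(\sum_{u\le t}c_u^2)^{1/2}$. As $\sigma_t$ is predictable and increasing,
\[
\E\frac{\|H_T\|^2}{\sigma_T}\le\sum_t\E\frac{\|H_t\|^2-\|H_{t-1}\|^2}{\sigma_t}
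\le C^2\,\E\sum_t\frac{\sigma_t^2-\sigma_{t-1}^2}{\sigma_t}\le2C^2\,\E\sigma_T .
\]
Finally, $(\E\|H_T\|)^2\le\E[\|H_T\|^2/\sigma_T]\,\E\sigma_T$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{l:es}
Let $X_1,\dots,X_N$ be square-integrable vector functions of the group with $\E[X_n|\tau_{-n}]=0$, where $\tau_{-n}$ omits $\tau_n$. For $m\ne n$, let $X_n^{(m)}$ be any square-integrable function of $\tau_{-m}$. Then
\[
\Big\|\sum_nX_n\Big\|_2^2\le\sum_n\Big(\|X_n\|_2^2+\sum_{m\ne n}\|X_n-X_n^{(m)}\|_2^2\Big).
\]
\end{lemma}
\begin{proof}
By independence, the maps $Q_mX=X-\E[X|\tau_{-m}]$ are commuting orthogonal projections. Since $Q_nX_n=X_n$, for $m\ne n$ we have
\[
\E\langle X_n,X_m\rangle=\E\langle Q_mX_n,Q_nX_m\rangle\le\tfrac12\|Q_mX_n\|_2^2+\tfrac12\|Q_nX_m\|_2^2 .
\]
Now use $Q_mX_n=Q_m(X_n-X_n^{(m)})$ and sum over pairs.
\end{proof}

The next lemma controls the drift. Put $g_x=\E[RS_x]$. Since $R-R_t$ is predictable, every bounded deterministic family $(c_x)$ satisfies
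\begin{equation}\label{eq:gx}
\sum_xc_xg_x=\E\Big[R\sum_tc_{x_t}\psi_t\Big]=\E\sum_tc_{x_t}R_t\psi_t .
\end{equation}
The series converges absolutely, because $\sum_x\|g_x\|\le BCT$. In particular $\sum_xg_x=g$.

Let $\ell_x^n$ indicate that none of $\tau_1,\dots,\tau_{n-1}$ visits $x$. Then $L_x=\sum_{n=1}^N\ell_x^n\in[1,N]$ is the discovery time of $x$, truncated at $N$.

\begin{lemma}\label{l:drift}
We have $\E L_x=Nw_x$. For every integer $k\ge2$,
\[
\Big\|\sum_xL_xg_x\Big\|_k\le\sqrt2\,(k!)^{1/k}BCN\,\Gamma .
\]
\end{lemma}
\begin{proof}
Put $u=1-p_x$. Then $\Prob(L_x>j)=u^j$ for $0\le j<N$, so $\E L_x=\sum_{j<N}u^j=Nw_x$. Next,
\[
\E L_x^k\le\sum_{j<N}k(j+1)^{k-1}u^j\le k!\sum_{j<N}\binom{j+k-1}{k-1}u^j\le k!\Big(\sum_{j<N}u^j\Big)^k .
\]
Let $\tau'$ be a fresh trajectory, and let $\E'$ integrate over it alone. With the group held fixed, \eqref{eq:gx} and Lemma~\ref{l:pred} give
\[
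\Big\|\sum_xL_xg_x\Big\|\le B\,\E'\Big\|\sum_tL_{x_t'}\psi_t'\Big\|\le\sqrt2\,BC\,\E'\Big(\sum_tL_{x_t'}^2\Big)^{1/2}.
\]
Take the $L^k$ norm over the group. Minkowski's integral inequality moves it inside $\E'$. The triangle inequality in $L^{k/2}$ then bounds the result by
\[
\sqrt2\,BC\,\E'\Big(\sum_t\|L_{x_t'}\|_k^2\Big)^{1/2}\le\sqrt2\,(k!)^{1/k}BCN\,\Gamma. \qedhere
\]
\end{proof}

\subsection{Terms Involving Other Trajectories}\label{app:off}

Put $Z_x=Y_x-\beta_x$ if $x$ is visited, and $Z_x=0$ otherwise. Given which trajectories visit a particular bin $x$, their values $Z_x^m$ are i.i.d., with mean zero and variance $v_x\le B^2$.

Consider $X_n=\sum_xe_x^nS_x^n$, where the coefficients $e_x^n$ are uniformly bounded and $e_x^n$ is computed from the visitors of $x$ other than $\tau_n$. Let $M$ be the number of these visitors. Let $e_x^{n,m}$ be the coefficient recomputed with $\tau_m$ deleted as well. Define
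\[
\Phi_x(M)=\E\Big[(e_x^n)^2+\sum_{m\ne n}(e_x^n-e_x^{n,m})^2\,\Big|\,M\Big].
\]
Given $\tau_{-n}$, the coefficients are constants. Lemma~\ref{l:pred} thus gives $\E[X_n|\tau_{-n}]=0$ and $\|X_n\|_2^2\le C^2\sum_x\rho_x\E(e_x^n)^2$. The same bound applies to the coefficients $e_x^n-e_x^{n,m}$. By Lemma~\ref{l:es} and \eqref{eq:w},
\begin{equation}\label{eq:off}
\Phi_x(M)\le\frac{cB^2}{M+1}\ \text{ for all }x,M
\quad\Longrightarrow\quad
\Big\|\sum_nX_n\Big\|_2^2\le cB^2C^2N\,\Omega .
\end{equation}
We need two choices of coefficients. In both, deleting a trajectory that misses $x$ changes nothing.

\paragraph{GPG coefficients:} Let $e_x^n=\sum_{m\ne n}Z_x^m/(M+1)$. Then $\Phi_x(0)=0$. For $M\ge1$ and a visitor $m$, we have $e_x^n-e_x^{n,m}=(Z_x^m-e_x^n)/M$. Summing over the $M$ visitors,
\[
\sum_m(Z_x^m-e_x^n)^2=\sum_m(Z_x^m)^2-(M+2)(e_x^n)^2\le\sum_m(Z_x^m)^2 .
\]
Hence $\Phi_x(M)\le Mv_x/(M+1)^2+v_x/M$, and \eqref{eq:off} holds with $c=3$.

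\paragraph{Leave-one-out coefficients:} Let $e_x^n=\sum_{m\ne n}Z_x^m/M$ for $M\ge1$, and $e_x^n=-\beta_x$ for $M=0$. Then $\Phi_x(0)\le B^2$ and $\Phi_x(1)\le v_x+B^2\le2B^2$. For $M\ge2$ and a visitor $m$, we have $e_x^n-e_x^{n,m}=(Z_x^m-e_x^n)/(M-1)$. Hence $\Phi_x(M)=v_x/M+v_x/(M-1)$, and \eqref{eq:off} holds with $c=5$.

\subsection{Proof of the Upper Bounds in Props~\ref{p:main} and~\ref{p:loo}}

\paragraph{The oracle:} One summand of $g^\circ$ equals
\[
R\sum_t\psi_t-\sum_t(R-R_t+\beta_{x_t})\psi_t .
\]
The coefficients in the second sum are predictable and bounded by $2B$. By Lemma~\ref{l:pred}, the summand has mean $g$ and $L^2$ norm at most $3BC\sqrt T$. Independence gives $\|g^\circ-g\|_2\le3BC\sqrt{T/N}$.

\paragraph{Prop~\ref{p:loo}:} With the leave-one-out coefficients, $N(g^\circ-\tilde g)=\sum_nX_n$. Thus $\tilde g$ is unbiased, and \eqref{eq:off} gives the upper bound in (i). The upper bound in (ii) follows from $\Omega\le T$ and $3+\sqrt5<6$.

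\paragraph{Prop~\ref{p:main}(i):} With the GPG coefficients,
\begin{equation}\label{eq:split}
N(g^\circ-\hat g)=\sum_nX_n+\Delta,\qquad
\Delta=\sum_{x:\,N_x>0}\frac1{N_x}\sum_nZ_x^nS_x^n .
\end{equation}
Put $W_n=\sum_x\ell_x^nZ_x^nS_x^n$. For each occupied bin, $\sum_nW_n$ contains only the term of its leader. Under a uniformly random reordering of the group, each visitor of $x$ is the leader with probability $1/N_x$. So $\Delta$ is the average of $\sum_nW_n$ over the $N!$ orderings. Every ordering has the same distribution, and therefore
\begin{equation}\label{eq:leader}
\E\Delta=\E\sum_nW_n,\qquad\|\Delta\|_2\le\Big\|\sum_nW_n\Big\|_2 .
\end{equation}

Condition on $\tau_{<n}$, which fixes every $\ell_x^n$. Omitting the superscript on quantities of $\tau_n$,
\[
W_n=R\sum_t\ell^n_{x_t}\psi_t-\sum_t\ell^n_{x_t}\,(R-Y_{x_t}+\beta_{x_t})\,\psi_t .
\]
Here $R-Y_{x_t}$ is the reward collected before the first visit to $x_t$. That visit occurs no later than $t$, so this quantity is predictable and bounded by $B$. Lemma~\ref{l:pred} yields
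\[
\E[W_n|\tau_{<n}]=\sum_x\ell_x^ng_x,\qquad
\|W_n\|_2^2\le9B^2C^2\sum_x\rho_x\,\E\ell_x^n .
\]
Consequently
\[
\sum_nW_n=\sum_n\big(W_n-\E[W_n|\tau_{<n}]\big)+\sum_xL_xg_x .
\]
Taking expectations gives $\E\Delta=N\sum_xw_xg_x$. With \eqref{eq:gx} and \eqref{eq:split}, this proves the formula for $\E\hat g$.

The first sum on the right has orthogonal terms, so its squared $L^2$ norm is at most $9B^2C^2N\Omega$. By Lemma~\ref{l:drift}, the second has $L^2$ norm at most $2BCN\Gamma$. Combining \eqref{eq:off}, \eqref{eq:split} and \eqref{eq:leader},
\[
N\|\hat g-g^\circ\|_2\le(\sqrt3+3)BC\sqrt{N\Omega}+2BCN\Gamma .
\]
Finally, $\Omega\le\sqrt T\,\Gamma$ and $\sqrt T\le N\Gamma$, so $\sqrt{N\Omega}\le N\Gamma$. As $\sqrt3+5<7$, this proves (i) and the upper bound in \eqref{eq:main}.

\paragraph{Prop~\ref{p:main}(iii):} Rio's inequality~\citep{rio} states that real martingale differences $d_i\in L^k$, $k\ge2$, satisfy
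\begin{equation}\label{eq:rio}
\Big\|\sum_id_i\Big\|_k^2\le(k-1)\sum_i\|d_i\|_k^2 .
\end{equation}
It extends to vectors by taking inner products with one independent standard Gaussian vector, which multiplies every $L^k$ norm by the same constant.

Let $Y_x^*$ be the value of $Y_x$ for the leader of $x$, and put $U_n=\sum_t(R_t^n-Y^*_{x_t^n})\psi_t^n$. Averaging $\sum_nU_n$ over orderings gives $N\hat g$. Hence $N\|\hat g-g\|_k\le\|\sum_n(U_n-g)\|_k$. Given $\tau_{<n}$, write
\[
U_n=R\sum_t(1-\ell_{x_t}^n)\psi_t-\sum_tc_t\psi_t,\qquad
c_t=\begin{cases}R-R_t+Y^*_{x_t}&\text{if }\ell_{x_t}^n=0,\\ Y_{x_t}-R_t&\text{if }\ell_{x_t}^n=1.\end{cases}
\]
In both cases $c_t$ is predictable and $|c_t|\le2B$. Thus $\E[U_n|\tau_{<n}]=g-\sum_x\ell_x^ng_x$, and \eqref{eq:rio} applied over $t$ gives $\|U_n\|_k\le3BC\sqrt{kT}$. Apply \eqref{eq:rio} over $n$ to $U_n-\E[U_n|\tau_{<n}]$, and apply Lemma~\ref{l:drift} to the drift. This gives
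\[
N\|\hat g-g\|_k\le6kBC\sqrt{NT}+\sqrt2\,kBCN\Gamma .
\]
Markov's inequality and $6e<17$ complete the proof. \hfill$\square$

\subsection{Proof of the Upper Bounds in Prop~\ref{p:clip}}

\paragraph{(i):} Let $h^\circ$ be $\hat h$ with $\hat\beta$ replaced by $\beta$. If $\tau_1$ visits $x$, then
\[
\E[(\hat\beta_x-\beta_x)^2|\tau_1]=\E\Big[\frac{(Z_x^1)^2+M_xv_x}{(M_x+1)^2}\,\Big|\,\tau_1\Big]\le4B^2w_x .
\]
Since $\phi$ is $1$-Lipschitz in $A$, it follows that $\E\|\hat h(\theta)-h^\circ(\theta)\|\le2B\Lambda\Xi$. Also, $h^\circ(\theta)$ is an average of i.i.d.\ vectors with mean $h(\theta)$ and norm at most $2B\Lambda T$. Hence $\E\|h^\circ(\theta)-h(\theta)\|\le2B\Lambda T/\sqrt N\le2B\Lambda\Xi$.

\paragraph{(ii):} We adapt the trajectory comparison used for nonsmooth convex losses in~\citep{bassily,amir}. Put $H=2B\Lambda T$ and $\kappa=2B\Lambda'T$, and let $\mathcal L$ be the empirical clipped objective. Concavity in $\lambda$, the bound $|\phi|\le2B$ and Taylor's theorem give
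\[
\mathcal L(\theta')\le\mathcal L(\theta)+\langle\hat h(\theta),\theta'-\theta\rangle+\tfrac\kappa2\|\theta'-\theta\|^2 .
\]
Adding the same inequality with $\theta$ and $\theta'$ exchanged gives $\langle\hat h(\theta)-\hat h(\theta'),\theta-\theta'\rangle\le\kappa\|\theta-\theta'\|^2$.

Let $u_j^2=\E[\|\theta_j-\bar\theta_j\|^2|\tau_{1:N}]$ and $\delta_j=\|\hat h(\bar\theta_j)-h(\bar\theta_j)\|$. The projection is nonexpansive, the minibatch is conditionally unbiased for $\hat h$, and both directions have norm at most $H$. Expanding the square therefore gives
\[
u_{j+1}^2\le(1+2\alpha\kappa)u_j^2+2\alpha\delta_ju_j+4\alpha^2H^2 .
\]
With $u=\max_{j\le J}u_j$ and $u_0=0$, we obtain $u^2\le e^{2\alpha\kappa J}(2\alpha u\sum_{j<J}\delta_j+4\alpha^2H^2J)$. Thus
\[
u\le2\alpha e^{2\alpha\kappa J}\Big(\sum_{j<J}\delta_j+H\sqrt J\Big).
\]
The points $\bar\theta_j$ are deterministic, so (i) gives $\E\delta_j\le4B\Lambda\Xi$. Taking expectations proves the claim. \hfill$\square$

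\subsection{Proof of Prop~\ref{p:as}(i)}

Write
\[
\hat g=\frac1N\sum_{n,t}R_t^n\psi_t^n-\sum_{x:\,N_x>0}\hat\beta_x\,\frac1N\sum_nS_x^n .
\]
The first term tends to $g$ almost surely by the strong law. Fubini's theorem gives $\E S_x=0$, so the term of each fixed bin tends to $\beta_x\E S_x=0$.

Let $F$ be a finite set of bins. Jensen's inequality gives $N_x|\hat\beta_x|^q\le\sum_n|Y_x^n|^q$. By H\"older's inequality over the pairs $(n,x)$ in which $\tau_n$ visits $x$, the bins outside $F$ contribute at most
\[
\Big(\frac1N\sum_n\sum_{x\notin F}|Y_x^n|^q\Big)^{1/q}\Big(\frac1N\sum_n\sum_{x\notin F}\|S_x^n\|^{q'}\Big)^{1/q'} .
\]
Both averages converge almost surely to their expectations. These expectations tend to zero along a sequence of finite sets $F$ that exhausts the bins. \hfill$\square$

\section{Environments for the Lower Bounds}\label{app:env}

We use two standard facts. First, H\"older's inequality gives
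\begin{equation}\label{eq:holder}
\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}.
\end{equation}
In particular, $\E|\sum_tc_ta_t|\ge(\sum_tc_t^2/3)^{1/2}$ for constants $c_t$ and independent fair signs $a_t$. Second, if $u$ is uniform on $[0,1]$, its expected posterior variance after $m$ Bernoulli$(u)$ trials is $1/(6(m+2))$.

All environments except the last share one construction. The initial state contains a sequence $(x_1,\dots,x_T)$ drawn from $\mu$. Later states also record the time and the past actions, and the bin at time $t$ is $x_t$. Actions are $\pm1$, and the only reward is a terminal reward $R$. Unless stated otherwise, $\pi_\theta(a)\propto e^{C\theta a}$ and $\theta_0=0$. The actions are then independent fair signs and $\psi_t=Ca_t$.

\paragraph{Weighted Majority} Let $R=B\,\mathrm{sign}(\sum_tw_{x_t}a_t)$. By Prop~\ref{p:main}(i) and \eqref{eq:holder},
\[
g-\E\hat g=BC\,\E\Big|\sum_tw_{x_t}a_t\Big|\ge BC\,\Gamma/\sqrt3 .
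\]
Since $\E g^\circ=g$, this proves the first claim of Prop~\ref{p:main}(ii).

\paragraph{Noisy Majority} Let $R=B\xi\,\mathrm{sign}(\sum_ta_t)$, where $\xi$ is an independent sign with $\Prob(\xi=1)=u$. Then $g=(2u-1)BC\,\E|\sum_ta_t|$. Give $u$ the uniform prior. Even if all $N$ signs $\xi$ are revealed, the Bayes risk for estimating $g$ is at least
\[
4B^2C^2\cdot\frac T3\cdot\frac1{6(N+2)}\ge\frac{B^2C^2T}{16N}.
\]
This proves the lower bound in Prop~\ref{p:loo}(ii). Together with Weighted Majority, it gives the lower bound in \eqref{eq:main}, because $4+\sqrt3<6$.

\paragraph{Fair Coin} Let $R$ be uniform on $\{0,B\}$, independently of bins and actions. The leave-one-out coefficient of Appendix~\ref{app:off} has $\E[(e_x^n)^2|M]=B^2/(4\max\{M,1\})$. Given all bins and rewards, the actions are still independent fair signs. Hence
\[
\|\tilde g-g^\circ\|_2^2=\frac{C^2}N\sum_x\rho_x\,\E(e_x^1)^2\ge\frac{B^2C^2\,\Omega}{4N},
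\]
which completes Prop~\ref{p:loo}(i).

\paragraph{Unknown Coins} Suppose that $x_1=\dots=x_T$ under $\mu$, so that $\Omega=TD/N$. In bin $x$, let $R/B$ be Bernoulli$(u_x)$, independently of the actions. Give the $u_x$ independent uniform priors; they remain independent given the data. The oracle $g^\circ$ equals a function of the data minus $\frac BN\sum_xu_x\sum_nS_x^n$. Given the counts $N_x$, the sum $\sum_nS_x^n$ is independent of the rewards and has second moment $C^2TN_x$. The expected posterior variance of $g^\circ$ is therefore
\[
\frac{B^2C^2T}{N^2}\sum_x\E\frac{N_x}{6(N_x+2)}\ge\frac{B^2C^2TD}{18N^2}=\frac{B^2C^2\,\Omega}{18N}.
\]
This proves Prop~\ref{p:loo}(iii).

\paragraph{Clipped Coins} Take $\pi_\theta(a)=(1+\Lambda\theta a)/2$ and $\theta_0=0$. Fix $\theta$ with $\epsilon<\Lambda\theta<1$, and let $\Theta=[0,\theta]$. Then $\phi(A,\lambda_t)\nabla\lambda_t$ equals $-\Lambda A_-$ when $a_t=1$ and $-\Lambda A_+$ when $a_t=-1$. If $R$ is symmetric and independent of bins and actions, then $\beta_x=0$ and
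\[
\E\hat h(\theta)-h(\theta)=-\frac\Lambda2\,\zeta,\qquad
\zeta=\E\sum_t\big(|\hat A_t^1|-|R^1|\big).
\]
In bin $x$ we have $\hat A_t^1=(M_xR^1-\Sigma_x)/(M_x+1)$, where $\Sigma_x$ is the sum of the rewards of the $M_x$ other visitors. Since $|\Sigma_x|\le M_xB$, the conditional mean of $|\hat A_t^1|$ given $M_x$ and $R^1=\pm B$ is $BM_x/(M_x+1)$.

First let $R$ be uniform on $\{-B,B\}$. Then $\zeta$ equals $\zeta_1=-B\Omega$. Next let $R$ take the values $-B,0,B$ with probabilities $\frac14,\frac12,\frac14$. Then $\zeta$ equals
\[
\zeta_2=-\frac{B\Omega}2+\frac12\sum_x\rho_x\,\E\frac{|\Sigma_x|}{M_x+1}.
\]
In this second case, given $M_x$, the sum $\Sigma_x$ has second moment $B^2M_x/2$ and fourth moment at most $3(B^2M_x/2)^2$. So $\E[|\Sigma_x|\,|\,M_x]\ge B\sqrt{M_x/6}$ by \eqref{eq:holder}, and
\[
\zeta_2-\zeta_1=\frac12\sum_x\rho_x\,\E\frac{B+|\Sigma_x|}{M_x+1}\ge\frac B{2\sqrt6}\sum_x\rho_x\,\E(M_x+1)^{-1/2}.
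\]
Two successes in $N+1$ trials require two independent geometric waiting times to be at most $N$ each. Hence
\[
\E(M_x+1)^{-2}\le\E\frac2{(M_x+1)(M_x+2)}=\frac{2\,\Prob(\mathrm{Bin}(N+1,p_x)\ge2)}{N(N+1)p_x^2}\le2w_x^2 .
\]
Now \eqref{eq:holder} gives $\E(M_x+1)^{-1/2}\ge\sqrt{w_x/2}$, so $\zeta_2-\zeta_1\ge B\Xi/(2\sqrt{12})$. One of the two reward laws therefore has bias at least $B\Lambda\Xi/(8\sqrt{12})\ge B\Lambda\Xi/28$. This completes Prop~\ref{p:clip}(i).

\paragraph{Heavy Tails} Suppose that $1/q+1/q'>1$. Choose positive $c<1/q$ and $c'<1/q'$ with $c+c'>1$. Let $T=1$, and let state $x\ge1$ have probability $2^{-x}$ and form its own bin. Action $0$ has probability $\frac12$ and reward $2^{cx}$. Actions $\pm1$ have probabilities $\frac14(1\pm\tanh(2^{c'x}\theta))$ and reward $0$. At $\theta_0=0$ the hypotheses of Prop~\ref{p:as} hold. The expected return is constant in $\theta$, and $g=0$.

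Take $N=2^x$. With probability tending to $1/(4e)$, exactly two trajectories visit $x$ and exactly one of them takes action $0$. On this event, bin $x$ contributes $\pm\frac12\,2^{(c+c'-1)x}$ to $\hat g$. The sign is fair and independent of the contributions of the other bins. So $|\hat g|\ge\frac12\,2^{(c+c'-1)x}$ with probability at least $1/(8e)-o(1)$, which proves Prop~\ref{p:as}(ii). \hfill$\square$

\end{document}
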